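# Thresholding Greedy Learning Is Minimax at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lin, Zeng, Liu and Xu proposed orthogonal greedy learning with a $\delta$-greedy threshold and stated the rate $m^{-1/2}(\log m)^2$ for $m$ samples. Under their assumptions, we determine the minimax rate up to absolute constants, jointly in the sample size, dictionary size, coefficient bound, noise level, approximation order and confidence. We attain it with the pointwise median of three runs of a stabilized greedy scheme, which uses one threshold and accepts any atom above it. For a dictionary of $n$ atoms and noise level $\sigma$, the estimation error is at most of order $\sigma\sqrt{\log n/m}+\log n/m$. Some change to the original scheme is necessary: even on noiseless data, its error can stay above $cm^{-1/2}(\log m)^{-3}$ for every threshold and every termination rule.

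**Index Terms.** Supervised learning, orthogonal greedy learning, greedy criterion, noise level, minimax rate.

## I. Introduction

In dictionary-based regression, an unknown function is estimated from $m$ samples by combining atoms from a given family. Orthogonal greedy learning (OGL) adds one atom at a time and refits by least squares. If the target is close to a combination of atoms with bounded $\ell^1$ coefficients, and the dictionary has polynomial size, OGL learns at the rate $(m/\log m)^{-1/2}$ [2], [3]. Faster approximation or learning rates are known under entropy or correlation conditions on the dictionary [5], [6]. We impose no such condition.

### A. Motivations

Following Temlyakov [4], Xu et al. [1] accept any atom whose correlation with the normalized residual exceeds $\delta$. For this scheme, called $\delta$-TOGL, their main theorem states the error bound

$$
CB^2\Big(\frac{\log m\,\log(1/\delta)\log(2/t)}{m\delta^2}+\delta^2+n^{-2r}\Big) \tag{1.1}
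$$

with confidence $1-t$. Here $B$ bounds the $\ell^1$ norm of the coefficients and $Bn^{-r}$ bounds the approximation error.

Neither (1.1) nor the bounds of [2], [3] improve when the noise is small. This raises two questions. What is the best possible rate at a given noise level? Can a greedy scheme with a single threshold attain it?

### B. Our contributions

- We show that OGL and $\delta$-TOGL can be stuck near $m^{-1/2}$ on noiseless data (Theorem 3.1).
- We give a stabilized scheme whose error is at most
$$
C\Big(\sigma B\delta+B^2\delta^2+B^2n^{-2r}+\frac{M^2}{m}\big(ne^{-c_0m\delta^2}+\log\tfrac2t\big)\Big)
$$
for every $\delta\ge0$, where $M$ bounds the outputs (Theorem 4.2). The variance term now decays exponentially in $m\delta^2$.
- We prove that, for $B\ge M$, the optimized bound is the minimax rate in all parameters (Theorem 4.3). It can be attained knowing only $M$ (Corollary 4.4). As Section V explains, this also sharpens the best bounds we know for non-greedy estimators.

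### C. Organization

Section II fixes the setting. Section III examines the original criterion. Section IV presents the new scheme and the main theorems. Section V compares them with earlier work, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Statistical learning theory

The sample $\mathbf z=(x_i,y_i)_{i=1}^m$ is i.i.d. with law $\rho$ on $X\times[-M,M]$. Write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and

$$
f_\rho(x)=\mathbb E[y\mid x],\qquad \mathcal E(f)=\mathbb E(f(x)-y)^2,\qquad \sigma^2=\mathcal E(f_\rho).
$$

The *error* of $f$ is $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. The *noise level* is $\sigma\in[0,M]$, and the noise may depend on $x$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

We use $\langle f,g\rangle_m=m^{-1}\sum_i f(x_i)g(x_i)$ and the associated norm $\|\cdot\|_m$, also for vectors in $\mathbb R^m$ such as $y=(y_i)$.

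### B. Greedy learning

The dictionary $\mathcal D_n=\{g_1,\dots,g_n\}$ consists of measurable functions with $|g_j|\le1$. For $a\in\mathbb R^n$, put $f_a=\sum_ja_jg_j$ and $|a|_1=\sum_j|a_j|$. Throughout we assume the condition $f_\rho\in\mathcal L^r_{1,\mathcal D_n}$ of [1]:

$$
\text{there is }h=f_{a^\circ}\text{ with }|a^\circ|_1\le B\text{ and }\sup_x|f_\rho(x)-h(x)|\le Bn^{-r}. \tag{2.1}
$$

We allow $r=\infty$, which means $f_\rho=h$ and $n^{-r}=0$.

Given the residual $r_k$, OGL selects a *steepest* atom, that is, one maximizing $|\langle r_k,g\rangle_m|$. It then projects $y$ onto the span of all selected atoms. The scheme $\delta$-TOGL instead selects any atom with $|\langle r_k,g\rangle_m|>\delta\|r_k\|_m$. It stops when there is none, or when $\|r_k\|_m\le\delta\|y\|_m$.

## III. Greedy criterion and noise level in OGL

We first note that (1.1) needs a correction when there is noise. Take $g=\mathbf 1_A$ with $\rho_X(A)=\delta/2$. Let $y=1$ on $A$, and let $y$ be a fair sign elsewhere. Let the dictionary consist of $g$ and smaller multiples of $g$. Then $f_\rho=g$ and $\|y\|_m=1$.

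With probability tending to one as $m\to\infty$, no atom passes the threshold, so the error is $\delta/2$. For small $\delta$ and large $n^r$, this contradicts (1.1). A term linear in $\delta$ is therefore needed. In our bounds it is $\sigma B\delta$.

For noiseless data there is a different obstruction.

**Theorem 3.1.** For every sufficiently large $m$, there are a dictionary with $n\le m$ atoms and a distribution with $M=1$, $\sigma=0$ and $f_\rho\in\mathcal D_n$ for which the following holds. Run OGL until the residual vanishes, resolving ties in favor of the smallest empirical norm. With probability $1-o(1)$, every iterate $f^k$ satisfies

$$
\mathcal E(\pi_Mf^k)-\mathcal E(f_\rho)\ge c\,m^{-1/2}(\log m)^{-3}.
$$

For every $\delta$, an initial part of this path is an admissible run of $\delta$-TOGL. Hence no threshold or termination rule helps, even one chosen with knowledge of $\rho$.

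The cause is growth of the projection coefficients, a phenomenon found in greedy approximation by Siegel and Xu [5]. Our example turns this growth into error at unsampled points.

## IV. Stabilized $\delta$-thresholding greedy learning

We replace the residual norm by a quantity that also accounts for the coefficients:

$$
J(a)=\frac\delta2|a|_1+\Big(\|y-f_a\|_m^2+\frac{\delta^2}4|a|_1^2\Big)^{1/2}.
$$

This function is convex and satisfies

$$
J(a)^2=\|y-f_a\|_m^2+\delta J(a)|a|_1,\qquad J(a)\ge\max\{\|y-f_a\|_m,\ \delta|a|_1\}. \tag{4.1}
$$

**Algorithm 1 (stabilized $\delta$-TOGL).**

1. *Initialization.* Fix $\delta\ge0$. Set $k=0$, $S_0=\emptyset$ and $a^0=0$. Write $r_k=y-f_{a^k}$ and $J_k=J(a^k)$.
2. *Greedy threshold.* If some $j$ satisfies $|\langle r_k,g_j\rangle_m|>\delta J_k$, choose any such $j$ and set $S_{k+1}=S_k\cup\{j\}$. Otherwise go to Step 4.
3. *Refit.* Let $a^{k+1}$ minimize $J$ over vectors supported on $S_{k+1}$. Increase $k$ and return to Step 2.
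4. *Orthogonal projection.* Let $b$ minimize $\|y-f_b\|_m$ subject to $b_j=0$ when $a_j^k=0$, and $a_j^kb_j\ge0$ for all $j$. Output $f_{\mathbf z}^\delta=f_b$.

All choices may be made by any fixed measurable rule. The output is the orthogonal projection of $y$ onto $\operatorname{span}\{g_j:b_j\ne0\}$, so it has the same form as the estimator of [1].

The function $J$ is a variant of the square-root Lasso objective [12]. Greedy methods with $\ell^1$ control appear in [13], [14], and sign-preserving refitting is studied in [15].

For $0<t<1$, put $c_0=1/20000$ and

$$
\kappa=B^2\delta^2+B^2n^{-2r}+\frac{M^2}{m}\Big(ne^{-c_0m\delta^2}+\log\frac2t\Big).
$$

**Theorem 4.1.** Algorithm 1 makes at most $n$ selections, and at most $8\delta^{-2}\log(1+1/\delta)$ if $\delta>0$. With probability at least $1-t$,

$$
\mathcal E(\pi_Mf_{\mathbf z}^\delta)-\mathcal E(f_\rho)\le C\big(\sigma B\delta+\kappa\log(2m)\big).
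$$

On the same event, if $\delta>0$ and Step 2 always chooses a steepest atom, the number of selections is at most $1+C\delta^{-2}\min\{1,(\sigma B\delta+\kappa)/\sigma^2\}$.

The factor $\log(2m)$ can be removed. Run Algorithm 1 with the same rule on three disjoint blocks of $\lfloor m/3\rfloor$ samples. Let $\hat f^\delta$ be the pointwise median of the three truncated outputs.

**Theorem 4.2 (main theorem).** Let $m\ge3$, $\delta\ge0$ and $0<t<1$. Under (2.1), with probability at least $1-t$,

$$
\mathcal E(\hat f^\delta)-\mathcal E(f_\rho)\le C(\sigma B\delta+\kappa).
$$

The threshold $\delta=\sqrt{\log(2n)/(c_0m)}$ depends only on $m$ and $n$. It gives

$$
\mathcal E(\hat f^\delta)-\mathcal E(f_\rho)\le C\Big(\sigma B\sqrt{\frac{\log 2n}{m}}+\frac{B^2\log 2n}{m}+B^2n^{-2r}+\frac{M^2\log(2/t)}m\Big). \tag{4.2}
$$

On the example of Theorem 3.1, this is $O(\log m/m)$.

To optimize over all thresholds, define

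$$
\Psi=\min_{L\ge0}\Big\{\sigma B\sqrt{\frac Lm}+\frac{B^2L}{m}+\frac{M^2ne^{-L}}m\Big\},\qquad
\Phi=\min\Big\{M^2,\ \Psi+B^2n^{-2r}+\frac{M^2\log(2/t)}m\Big\}.
$$

As verified in the Appendix,

$$
\Psi\asymp\min\Big\{\frac{M^2n}{m},\ \sigma B\sqrt{\frac\ell m}+\frac{B^2\ell}{m}\Big\},\qquad
\ell=\log\Big(e+\frac{nM^2}{\sigma B\sqrt m+B^2}\Big). \tag{4.3}
$$

Choose $c_0m\delta^2$ equal to the minimizing $L$. Since the error never exceeds $4M^2$, Theorem 4.2 bounds it by $C\Phi$ whenever $\mathcal E(f_\rho)\le\sigma^2$. No estimator does better.

**Theorem 4.3.** Let $m,n\ge1$, $B\ge M>0$, $0\le\sigma\le M$, $0<r\le\infty$ and $0<t\le1/8$. There are a finite set $X$ and a dictionary $\mathcal D_n$ with the following property. For every estimator, some $\rho$ satisfying (2.1) and $\mathcal E(f_\rho)\le\sigma^2$ makes its error at least $c\Phi$ with probability at least $t$.

The threshold can also be chosen from the data. Let $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. On the first $m_1$ samples, compute the median estimators $\hat f_j$ with $c_0m_1\delta^2=j$, for $j=0,\dots,\lceil\log(e+n)\rceil$. Let $\hat\jmath$ minimize the mean squared prediction error on the remaining samples plus $22M^2j/m_2$.

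**Corollary 4.4.** If $m\ge6$ and $B\ge M$, then $\hat f_{\hat\jmath}$ has error at most $C\Phi$ with probability at least $1-t$. This estimator does not use $\sigma$, $B$, $r$ or $t$.

## V. Comparisons

The table takes $B=M=1$, $r=\infty$, $n\ge2$ and fixed confidence. Its first two rows concern dictionaries of polynomial size.

| Method | Error bound, up to a constant |
|---|---|
| $\delta$-TOGL, as stated in [1] | $m^{-1/2}\log^2m$ |
| OGL [2], [3] | $\sqrt{\log m/m}$ |
| Convex aggregation [7], [8] | $\min\{n/m,\sqrt{\log(e+n/\sqrt m)/m}\}$ |
| $\ell^1$-constrained least squares [9], [10] | $\sigma\sqrt{\log n\log^3m/m}+\log n\log^3m/m$ |
| Tuned mirror descent, in expectation [9], [11] | $\sigma\sqrt{\log n/m}+\log n/m$ |
| This paper, with matching lower bound | $\min\{1,\ n/m,\ \sigma\sqrt{\ell/m}+\ell/m\}$ |

Compared with the greedy bounds, the gain is a power of $m$ whenever $\sigma$ decays polynomially. At $\sigma=1$ we recover the known aggregation rate, and the shape of (4.2) is known for mirror descent.

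The full rate (4.3) can be smaller than all the earlier rows at once. For $\sigma=m^{-1/4}$ and $n\asymp m^{1/4}\log m$, the best of them is $m^{-3/4}\sqrt{\log m}$. The minimax rate is $m^{-3/4}\sqrt{\log\log m}$. Similarly, take $\sigma=0$, $M=1$, $n\le m$ and $B^2=n/\log n$. Mirror descent gives $n/m$, while the minimax rate is $n\log\log n/(m\log n)$. The results of [7]–[9] also cover misspecified models with leading constant one, which we do not claim.

Two earlier ideas are essential to our proofs.

- Zhang [16] used multiplicative updates to cover $\ell^1$ balls. Burstein, Iosevich and Krause [17] used one entropy potential across all scales to prove restricted isometry estimates. Lemma A.4 localizes this argument under an arbitrary envelope and treats the large coefficients separately.
- Voting among three learners was analyzed for realizable classification in [18], and for realizable regression with a cutoff loss in [19]. We adapt the moment argument of Rawal and Zhivotovskiy [20]. Our envelope estimate makes it applicable to squared loss and noisy data.

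## VI. Conclusion and further discussions

One greedy threshold suffices for the minimax rate at every noise level, provided the coefficients are controlled during selection and three runs are combined. Theorem 3.1 shows that tuning the original scheme cannot achieve this.

When $\sigma\asymp B\asymp M$ and the first term of (4.2) dominates, steepest selection uses $O(\sqrt{m/\log 2n})$ atoms, as OGL does. Each refit, however, is a convex program on the selected atoms and costs more than a projection. We have not optimized constants or run experiments. We do not know whether a single run needs the factor $\log(2m)$.

## Appendix: Proofs

We bound the number of selections, then the empirical error, and then the error under $\rho$. The lower bounds come last.

Besides the inequalities of Bernstein, Hoeffding, Khintchine and Pinsker, and Rademacher symmetrization and contraction, we use four standard facts.

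- **(F1)** If $F$ is convex and 1-Lipschitz, and $Z$ has independent coordinates in $[0,1]$, then $\mathbb P(F(Z)>\mathbb EF(Z)+v)\le e^{-v^2/2}$ for $v\ge0$ [22, Theorem 6.10].
- **(F2)** If $F$ is 1-Lipschitz and $G$ is a standard Gaussian vector, then $\mathbb P(F(G)\le\mathbb EF(G)-v)\le e^{-v^2/2}$ for $v\ge0$ [22, Theorem 5.6].
- **(F3)** The standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures [23].
- **(F4)** Fix $f_0$, and let $v$ range over a function space of dimension at most $d$. The sets $\{v+f_0>0\}$ have VC dimension at most $d$. Hence they have at most $\sum_{i\le d}\binom Ni\le\theta^{-d}e^{\theta N}$ traces on $N$ points, for every $0<\theta\le1$ [24].

### A. The greedy iteration

**Lemma A.1.** Every iterate satisfies

$$
\langle r_k,g_j\rangle_m=\tfrac12\delta J_k\operatorname{sign}(a_j^k)\quad\text{whenever }a_j^k\ne0. \tag{A.1}
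$$

The deterministic selection bounds of Theorem 4.1 hold. Suppose also that $\delta>0$, $y\ne0$, and $a^*$ minimizes $J$ on $\mathbb R^n$. Then steepest selection stops within $1+16|a^*|_1/(\delta J(a^*))$ steps.

*Proof.* By (4.1),

$$
Q(\lambda,a):=\lambda^2-\delta\lambda|a|_1-\|y-f_a\|_m^2=(\lambda-J(a))(\lambda+J(a)-\delta|a|_1).
$$

The last factor lies in $[\lambda,\lambda+J(a)]$. Thus $Q(J_k,a)\le0=Q(J_k,a^k)$ for every $a$ supported on $S_k$. Equivalently, $a^k$ minimizes $\|y-f_a\|_m^2+\delta J_k|a|_1$ among such vectors. The optimality conditions give (A.1), and also $|\langle r_k,g_j\rangle_m|\le\delta J_k/2$ for $j\in S_k$. So no atom is selected twice.

Let $\lambda_k>\delta J_k$ be the absolute correlation of the next atom. Form $a'$ from $a^k$ by giving this atom a coefficient with the sign of its correlation and magnitude $\tau=\lambda_k-\delta J_k/2$. Then

$$
Q(J_k,a')\ge2\tau\lambda_k-\tau^2-\delta J_k\tau=\tau^2>0.
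$$

The factorization gives $J_k^2-J(a')^2\ge\tau^2$. Therefore

$$
J_{k+1}^2\le J_k^2-\lambda_k^2/4\le e^{-\delta^2/4}J_k^2. \tag{A.2}
$$

We have $J_0=\|y\|_m$, and $\|y\|_m\le(1+1/\delta)J_k$ by (4.1). Hence $k\le8\delta^{-2}\log(1+1/\delta)$.

For steepest selection, put $A_*=|a^*|_1$, $J_*=J(a^*)$ and $D_k=J_k^2-J_*^2\ge0$. If $A_*=0$, then (A.2) shows that no step is made. Otherwise, convexity, (A.1) and (4.1) give

$$
J_*^2\ge\|r_k\|_m^2-2\langle r_k,f_{a^*}-f_{a^k}\rangle_m\ge J_k^2-2\lambda_kA_*.
$$

So $D_{k+1}\le D_k-D_k^2/(16A_*^2)$, which implies $D_k\le16A_*^2/k$. Every step also lowers $D_k$ by at least $\delta^2J_*^2/4$. The total number of steps is thus at most $k+64A_*^2/(k\delta^2J_*^2)$ for any $k\ge1$. Take $k=\lceil8A_*/(\delta J_*)\rceil$. ∎

### B. The empirical error

**Lemma A.2.** Let $a$ be the last iterate or a global minimizer of $J$. Put $J=J(a)$, and obtain $b$ from $a$ by Step 4. Suppose $w\in\mathbb R^m$ and $s=\|w\|_m$ satisfy

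$$
\max_j|\langle w,g_j\rangle_m|\le\delta s/8,\qquad\|y-h-w\|_m\le\eta.
$$

Then

$$
\|f_b-h\|_m^2+\delta J|a|_1\le C(\delta sB+\delta^2B^2+\eta^2),\qquad
\delta|b|_1\le C(\delta B+\eta),\qquad s\le\tfrac98J+\delta B+\eta.
$$

*Proof.* We omit the subscript $m$. Put $r_a=y-f_a$, $v=y-h-w$ and $\Delta=f_b-f_a$. For both choices of $a$, (A.1) holds and every correlation with $r_a$ is at most $\delta J$ in absolute value. Hence

$$
\langle r_a,f_p\rangle=\tfrac12\delta J|p|_1\quad(p=a,b),\qquad|\langle r_a,h\rangle|\le\delta JB.
$$

Step 4 projects $y$ onto a convex set containing $f_a$. Therefore

$$
\|\Delta\|^2\le\langle r_a,\Delta\rangle=\tfrac12\delta J(|b|_1-|a|_1). \tag{A.3}
$$

It follows that $\|\Delta\|\le J$ and $\delta|a|_1\le\delta|b|_1\le3J$. The latter also holds if $J=0$, because then $\delta=0$ or $a=b=0$.

Next, $J^2=2\langle r_a,y\rangle-\|r_a\|^2\le\|y-h\|^2+2\delta JB$. This gives $J\le s+\eta+2\delta B$. Taking the inner product of $w=r_a+f_a-h-v$ with $w$ gives

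$$
s\le J+\tfrac\delta8(|a|_1+B)+\eta\le\tfrac98J+\delta B+\eta,
$$

which is the third claim.

If $s\le4(\eta+\delta B)$, then $J\le6(\eta+\delta B)$. The first two claims follow from $\delta|b|_1\le3J$, $\delta J|a|_1\le J^2$ and $\|f_b-h\|\le J+s+\eta$.

Now suppose $s>4(\eta+\delta B)$. Then $2s/3\le J\le3s/2$, $\eta\le J$, and $|\langle w,g_j\rangle|\le3\delta J/16$. Write $\langle r_a,f_p\rangle=\langle r_a,h\rangle+\langle r_a,f_p-h\rangle$, and substitute $r_a=w+v-(f_a-h)$ in the last term. For $p=a,b$, this yields

$$
\tfrac5{16}\delta J|p|_1\le\tfrac{19}{16}\delta JB+\langle v-(f_a-h),f_p-h\rangle.
$$

With $p=a$ and $d=\|f_a-h\|$, we get $d^2\le\eta^2+3\delta JB$. By (A.3), $\|f_b-h\|\le d+\sqrt{\delta J|b|_1/2}$. So the case $p=b$ gives

$$
\tfrac5{16}\delta J|b|_1\le\tfrac{19}{16}\delta JB+(\eta+d)\big(d+\sqrt{\delta J|b|_1/2}\big).
$$

Hence $\delta J|b|_1\le C(\eta^2+\delta JB)$. The first claim follows from $J\le3s/2$. The second follows on dividing by $J\ge\eta$. ∎

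From here through Subsection D, put $L=m\delta^2/4000$ and $\nu=ne^{-L}$. Let $\xi_i=y_i-f_\rho(x_i)$. The next lemma constructs $w$ even when many atoms correlate with the noise above the threshold.

**Lemma A.3.** Let $u\ge1$. With probability at least $1-5e^{-u}$, there is $w\in\mathbb R^m$ with

$$
\max_j|\langle w,g_j\rangle_m|\le\frac\delta8\|w\|_m,\qquad
\|\xi-w\|_m+\big|\|w\|_m-\sigma\big|\le CM\sqrt{\frac{\nu+u}m}.
$$

*Proof.* Put $z=M\sqrt{(\nu+u)/m}$ and $\bar\sigma^2=\mathbb E[\|\xi\|_m^2\mid x_1,\dots,x_m]$. We have $\xi_i^2\le4M^2$. Apply Bernstein's inequality to the $\xi_i^2$, once unconditionally and once given the inputs. With probability at least $1-4e^{-u}$,

$$
\big|\|\xi\|_m-\sigma\big|+\big|\|\xi\|_m-\bar\sigma\big|\le Cz. \tag{A.4}
$$

Condition on the inputs. If $\bar\sigma=0$, take $w=0$. Otherwise let $F$ be the $\|\cdot\|_m$-distance to the convex set

$$
K=\{w:\max_j|\langle w,g_j\rangle_m|\le\delta\bar\sigma/16\}.
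$$

We claim that $\mathbb EF(\xi)\le Cz$.

Suppose $L<1$. The set $K$ contains the orthogonal complement of the atoms, and each $\xi_i$ has variance at most $M^2$. Hence $\mathbb EF(\xi)^2\le M^2n/m\le3M^2\nu/m$.

Suppose $L\ge1$. Let $\varepsilon$ be a vector of fair signs and $G$ a standard Gaussian vector, both independent of $\xi$. With coordinatewise products, symmetrization and Jensen's inequality give

$$
\mathbb EF(\xi)\le\mathbb EF(2\varepsilon\xi)\le\mathbb EF(\sqrt{2\pi}\,G\xi).
$$

Put $\zeta=\xi\min\{1,\bar\sigma/\|\xi\|_m\}$. Replacing $\xi$ by $\zeta$ in the last expectation costs at most $CM/\sqrt m$, because

$$
\mathbb E\|G(\xi-\zeta)\|_m\le\mathbb E(\|\xi\|_m-\bar\sigma)_+\le\bar\sigma^{-1}\,\mathbb E\big|\|\xi\|_m^2-\bar\sigma^2\big|\le\frac{2M}{\sqrt m}.
$$

Fix $\zeta$. The set $K'=\{G:\sqrt{2\pi}\,G\zeta\in K\}$ is an intersection of $n$ symmetric slabs. Each defining linear form has variance at most $2\pi\bar\sigma^2/m$. So each slab has measure at least $1-e^{-m\delta^2/(1024\pi)}\ge1-e^{-L}$.

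By (F3), $\mathbb P(G\in K')\ge e^{-2\nu}$. By (F2), the mean Euclidean distance from $G$ to $K'$ is then at most $2\sqrt\nu$. Since $|\zeta_i|\le2M$, we obtain $\mathbb EF(\sqrt{2\pi}\,G\zeta)\le CM\sqrt{\nu/m}$. This proves the claim.

By (F1), outside an event of probability $e^{-u}$, some $w_0\in K$ has $\|\xi-w_0\|_m\le Cz$. If $\|w_0\|_m\ge\bar\sigma/2$, take $w=w_0$. Otherwise (A.4) forces $\bar\sigma\le Cz$, hence $\|\xi\|_m+\sigma\le Cz$, and $w=0$ works. ∎

### C. From the sample to the distribution

Write $\psi_b=|f_b-f_\rho|$, and let $\wedge$ denote the minimum.

**Lemma A.4.** Fix $R>0$, $0<\theta\le1/2$, $u\ge1$ and a measurable $\phi:X\to[0,2M]$. With probability at least $1-4e^{-u}$, every $b$ with $\delta|b|_1\le R$ satisfies

$$
\|\psi_b\wedge\phi\|_\rho^2\le C\Big\{\|\psi_b\|_m^2+\theta\|\phi\|_\rho^2+\Big(R^2+\frac{M^2\nu}m\Big)\log\frac1\theta+\frac{M^2u}m\Big\}. \tag{A.5}
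$$

*Proof.* **Step 1: large coefficients.** Put $g_0=0$ and $g_{-j}=-g_j$. Let $q^0$ give mass $1/2$ to $0$ and mass $1/(4n)$ to each of $\pm1,\dots,\pm n$.

If $L\ge1$, put $A=R/\delta$ and $d=\lfloor ne^{-2L}\rfloor$. Choose a set $S$ of $d$ indices containing every $j$ with $|b_j|>Ae^{2L}/n$. For $j\notin S$, let $p$ give mass $|b_j|/A$ to $j\operatorname{sign}(b_j)$. Put the remaining mass on $0$. Then $p/q^0\le4e^{2L}$, so the relative entropy satisfies $\mathrm{KL}(p\|q^0)\le4L$. Also $\log\binom nd\le ne^{-2L}(1+2L)\le2\nu$.

If $L<1$, put $A=0$, $d=n$, $S=\{1,\dots,n\}$ and $p=q^0$.

Write $H_q=A\sum_\omega q(\omega)g_\omega$. In both cases $f_b=v+H_p$ with $v\in\operatorname{span}\{g_j:j\in S\}$, and

$$
d\le3\nu,\qquad\binom nd\le e^{2\nu},\qquad32A^2\,\mathrm{KL}(p\|q^0)\le mR^2.
$$

**Step 2: coding at all scales.** Draw $2m$ independent inputs and group them in pairs. Independent fair coins assign one index of each pair to the sample $I$, and the other to a second sample $I'$. Condition on the inputs, leaving the coins random. For $j\ge1$, put

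$$
\gamma_j=2M2^{-j},\qquad I_j=\{i\le2m:\phi(x_i)>\gamma_j\},\qquad N_j=|I_j|.
$$

Start from $q=q^0$ and process $j=1,2,\dots$ in order. At scale $j$, as long as some $i\in I_j$ has $|H_p(x_i)-H_q(x_i)|>\gamma_j/4$, multiply $q(\omega)$ by $\exp(\pm\beta g_\omega(x_i))$ and normalize. Here $\beta=\gamma_j/(4A)$, and the sign is that of $H_p(x_i)-H_q(x_i)$. If $A=0$, no update occurs.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(p\|q)$ by at least

$$
\frac\beta A|H_p(x_i)-H_q(x_i)|-\frac{\beta^2}2\ge\frac{\gamma_j^2}{32A^2}.
$$

If $T_j$ is the number of updates at scale $j$, it follows that

$$
\sum_j\gamma_j^2T_j\le mR^2. \tag{A.6}
$$

Let $q^j$ be the distribution at the end of scale $j$. The updates commute. Hence $q^j$ is determined by $j$ multisets, the $l$th of which has $T_l$ elements of $I_l\times\{+,-\}$. Define

$$
E_j=\{i\in I_j:|v+H_{q^j}-f_\rho|(x_i)>3\gamma_j/4\}.
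$$

Then

$$
\{i:(\psi_b\wedge\phi)(x_i)>\gamma_j\}\subseteq E_j\subseteq\{i:\psi_b(x_i)>\gamma_j/2\}. \tag{A.7}
$$

**Step 3: a weighted union bound.** For a fixed index set $E$, put $Z(E)=|E\cap I'|-3|E\cap I|$. Each pair contributes to $\mathbb Ee^{Z(E)/2}$ a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Thus $\mathbb P(Z(E)>2x)\le e^{-x}$.

Fix $j$, $S$ and the multisets. As $v$ varies, (F4) leaves at most $\theta^{-2d}e^{2\theta N_j}$ possible sets $E_j$. This family does not depend on the coins. Summing over all choices of the multisets gives

$$
\sum\theta^{T_1+\dots+T_j}=\prod_{l\le j}(1-\theta)^{-2N_l}\le\exp\Big(4\theta\sum_{l\le j}N_l\Big).
$$

Take a union bound over $j$, $S$, the multisets and the sets $E_j$. With probability at least $1-e^{-u}$, all these sets satisfy

$$
\tfrac12Z(E_j)\le u+j+2\nu+\Big(2d+\sum_{l\le j}T_l\Big)\log\frac1\theta+6\theta\sum_{l\le j}N_l. \tag{A.8}
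$$

**Step 4: summing the scales.** The function $\Lambda(x)=\sum_j\gamma_j^2\mathbf 1\{x>\gamma_j\}$ is at most $4x^2/3$ for $x\ge0$, and at least $x^2/3$ on $[0,2M]$. Also $\sum_{j\ge l}\gamma_j^2=4\gamma_l^2/3$. Multiply (A.8) by $\gamma_j^2$ and sum over $j$. By (A.6) and (A.7),

$$
\sum_{i\in I'}(\psi_b\wedge\phi)(x_i)^2\le C\Big\{\sum_{i\in I}\psi_b(x_i)^2+\theta\sum_{i\le2m}\phi(x_i)^2+(mR^2+M^2\nu)\log\frac1\theta+M^2u\Big\}.
$$

Bernstein's inequality gives $\sum_{i\le2m}\phi(x_i)^2\le4m\|\phi\|_\rho^2+CM^2u$ outside an event of probability $e^{-u}$. So, with probability at least $1-2e^{-u}$, (A.5) holds for all $b$ with its left side replaced by the average over $I'$.

Finally, fix a first sample on which some $b$ violates (A.5) with a sufficiently larger constant. Put $V=\|\psi_b\wedge\phi\|_\rho^2$. The average over the independent second sample has variance at most $4M^2V/m$. By Chebyshev's inequality, it is at least $V/2-4M^2/m$ with probability at least $1/2$. In that case the two-sample inequality fails. Such first samples therefore have probability at most $4e^{-u}$. By continuity, a countable dense set of $b$ suffices, so all these events are measurable. ∎

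### D. Proofs of Theorems 4.1 and 4.2

Put

$$
\kappa_u=B^2\delta^2+B^2n^{-2r}+M^2(\nu+u)/m,\qquad\epsilon_u=\sigma B\delta+\kappa_u.
$$

On the event of Lemma A.3, apply Lemma A.2 with $\eta=Bn^{-r}+CM\sqrt{(\nu+u)/m}$. The output $f_b$ satisfies $\|\psi_b\|_m^2\le C\epsilon_u$ and $\delta|b|_1\le C\sqrt{\kappa_u}$.

Let $\psi=|\pi_Mf_b-f_\rho|$, so that $\psi\le\psi_b\wedge2M$. Apply Lemma A.4 with $R=C\sqrt{\kappa_u}$. For each fixed $\phi$, $\theta$ and $u$, with probability at least $1-9e^{-u}$,

$$
\|\psi\wedge\phi\|_\rho^2\le C_1\big\{\theta\|\phi\|_\rho^2+\sigma B\delta+\kappa_u\log(1/\theta)\big\}, \tag{A.9}
$$

where $C_1\ge1$ is absolute.

*Proof of Theorem 4.1.* For the error bound, take $\phi=2M$, $\theta=1/(2m)$ and $u=\log(9/t)$.

For the last assertion, we may assume $y\ne0$. Apply Lemma A.2 to $a^*$ on the same event. It gives $\delta J_*A_*\le C\epsilon_u$ and $J_*\ge\frac89\sigma-C\sqrt{\epsilon_u}$. Together with $\delta A_*\le J_*$, these imply $\delta A_*/J_*\le C\min\{1,\epsilon_u/\sigma^2\}$. Lemma A.1 finishes the proof. ∎

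*Proof of Theorem 4.2.* For now, let $m$ denote the size of one block. Let $\mu$ be the product of $\rho_X$ and Lebesgue measure on $X\times(0,4M^2)$. A run determines the random set $U=\{(x,v):v<\psi(x)^2\}$.

Let $\Gamma$ be an event with $\mathbb P(\Gamma)\ge e^{-u}$, where $u\ge1$. Put $p_\Gamma(\omega)=\mathbb P(\omega\in U\mid\Gamma)$. We first show that

$$
\int p_\Gamma^{3/2}\,d\mu\le C\epsilon_u. \tag{A.10}
$$

The function $p_\Gamma(x,\cdot)$ is nonincreasing. For $0<\tau<1$, the set $W_\tau=\{p_\Gamma>\tau\}$ is therefore, up to a null set, the region below the graph of $\phi^2$ for a deterministic $\phi:X\to[0,2M]$. Thus $\mu(W_\tau)=\|\phi\|_\rho^2$ and $\mu(U\cap W_\tau)=\|\psi\wedge\phi\|_\rho^2$.

Given $\Gamma$, inequality (A.9) at level $u+v$ fails with probability at most $9e^{-v}$. Also $\epsilon_{u+v}\le(1+v)\epsilon_u$. Integrating this tail bound gives

$$
\tau\mu(W_\tau)\le\mathbb E[\mu(U\cap W_\tau)\mid\Gamma]\le C_1\theta\mu(W_\tau)+C\epsilon_u\log(1/\theta).
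$$

With $\theta=\tau/(2C_1)$, we get $\mu(W_\tau)\le C\epsilon_u\tau^{-1}\log(2C_1/\tau)$. Multiplying by $\frac32\tau^{1/2}$ and integrating over $(0,1)$ proves (A.10).

As in [20], consider $P_q(\omega_1,\dots,\omega_q)=\mathbb P(\omega_1,\dots,\omega_q\in U)$, with $P_0=1$. We have $P_q=P_{q-1}\,p_\Gamma(\omega_q)$ for $\Gamma=\{\omega_1,\dots,\omega_{q-1}\in U\}$. Moreover, $P_q\ge e^{-u}$ implies $P_{q-1}\ge e^{-u}$. Applying (A.10) to one variable at a time gives

$$
\int_{\{P_q\ge e^{-u}\}}P_q^{3/2}\,d\mu^q\le(C\epsilon_u)^q.
$$

Let $U_1,U_2$ be independent copies of $U$. Split the next integral into the regions $e^{-u}<P_q\le e^{1-u}$, and use $\epsilon_u\le\epsilon_q\max\{1,u/q\}\le4\epsilon_qe^{u/(4q)}$:

$$
\mathbb E\,\mu(U_1\cap U_2)^q=\int P_q^2\,d\mu^q\le\sum_{u=1}^\infty e^{(1-u)/2}(C\epsilon_u)^q\le(C\epsilon_q)^q.
$$

At every point, at least two of the three runs have absolute error no smaller than that of the median. Hence

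$$
\|\hat f^\delta-f_\rho\|_\rho^2\le\sum_{1\le i<j\le3}\mu(U_i\cap U_j).
$$

Apply Markov's inequality to each term with $q=\lceil\log(3/t)\rceil$. Returning to the total sample size, the inequality $\lfloor m/3\rfloor\ge m/5$ gives the theorem with $c_0=1/20000$. ∎

### E. Proofs of (4.3) and Corollary 4.4

For the upper bound in (4.3), take $L=0$ or $L=\ell$.

For the lower bound, the case $L\ge\ell/2$ is immediate. Otherwise put $z=nM^2/(\sigma B\sqrt m+B^2)$. Then $M^2ne^{-L}/m\ge(M^2n/m)(e+z)^{-1/2}$. If $z\le1$, this is at least $M^2n/(2m)$. If $z>1$, it is at least $c\ell(\sigma B\sqrt m+B^2)/m$, because $z/\sqrt{e+z}\ge c\log(e+z)$. Since $\ell\ge1$, this proves (4.3).

For the corollary, condition on the first $m_1$ samples. The variable $W_j=(y-\hat f_j(x))^2-(y-f_\rho(x))^2$ has mean $D_j=\|\hat f_j-f_\rho\|_\rho^2$. It satisfies $|W_j|\le4M^2$ and $\mathbb EW_j^2\le16M^2D_j$. By Bernstein's inequality, with probability at least $1-4e^{-u}$, its average over the remaining samples obeys

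$$
|\overline W_j-D_j|\le D_j/2+22M^2(j+u)/m_2\quad\text{for all }j.
$$

Consequently, $D_{\hat\jmath}\le3D_j+88M^2(j+u)/m_2$ for all $j$.

Take $j=0$ or $j=\lceil\ell\rceil$, according to the smaller term in (4.3). Since $B\ge M$, this index lies in the grid and $M^2j/m\le C\Psi$. Apply Theorem 4.2 to $\hat f_j$ with $t/2$, and set $u=\log(8/t)$. ∎

### F. Proof of Theorem 4.3

The next lemma is a special case of known inclusions for random polytopes [21]. We include a direct proof.

**Lemma A.5.** On any set of at most $kl$ points, there are at most $64k2^l$ sign-valued atoms such that every function bounded by $B/(4\sqrt k)$ equals some $f_a$ with $|a|_1\le B$.

*Proof.* Let $N=64k$, and draw $u_1,\dots,u_N$ uniformly from $\{\pm1\}^k$. Khintchine's inequality gives $\mathbb E|w\cdot u_1|\ge|w|_2/\sqrt3$. Symmetrization and contraction give

$$
\mathbb E\sup_{|w|_2=1}\Big(\mathbb E|w\cdot u_1|-\frac1N\sum_j|w\cdot u_j|\Big)\le2\sqrt{k/N}=\frac14.
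$$

So we can fix the $u_j$ with $N^{-1}\sum_j|w\cdot u_j|\ge|w|_2/4$ for all $w$.

Take the atoms $(s_1u_j,\dots,s_lu_j)\in\mathbb R^{kl}$, for $s\in\{\pm1\}^l$ and $j\le N$. Their largest inner product with $w=(w_1,\dots,w_l)$ is

$$
\max_j\sum_i|w_i\cdot u_j|\ge\frac14\sum_i|w_i|_2\ge\frac{|w|_1}{4\sqrt k}.
$$

By separation, their convex hull contains the cube of half-side $1/(4\sqrt k)$. Restrict the atoms if there are fewer than $kl$ points. ∎

**Two testing bounds.** Let $X$ consist of $d\le m$ points and one extra point, at which the atoms and $y$ vanish. The extra point carries all unassigned mass. Suppose that every function bounded by $\alpha\le M$ on the $d$ points, and zero at the extra point, satisfies (2.1).

Give the $d$ points equal masses with total $p$, and let $f_\rho=\pm\beta$ there, with independent fair signs. Suppose that flipping one sign changes the law of the sample by at most $1/2$ in total variation. Then any estimator gets each sign wrong with probability at least $1/4$. So it gets at least $d/8$ signs wrong with probability at least $1/7$. For some fixed signs, its error is therefore at least $p\beta^2/8$ with probability at least $1/7$.

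First take noiseless outputs, $\beta=\alpha$ and $p=d/(2m)$. Each point is sampled with probability at most $1/2$. This gives the lower bound

$$
c\,\alpha^2d/m. \tag{A.11}
$$

Next, for $\sigma>0$, take $y\in\{\pm M\}$ on the $d$ points, $p=\sigma^2/M^2$ and $\beta^2=\min\{\alpha^2/4,\ M^2d/(8mp)\}$. Then $\mathcal E(f_\rho)\le\sigma^2$. Flipping one sign gives relative entropy at most $4mp\beta^2/(dM^2)\le1/2$. Pinsker's inequality yields the lower bound

$$
c\min\{\sigma^2\alpha^2/M^2,\ M^2d/m\}. \tag{A.12}
$$

**The term $\Psi$.** Put $\epsilon=\min\{M^2,\Psi\}$, $D=m\epsilon/M^2$ and $L=\log(2n/D)$. Note that $D\le\min\{m,n\}$. The definition of $\Psi$ gives

$$
\sigma B\sqrt{L/m}+B^2L/m\ge\epsilon/2. \tag{A.13}
$$

Let $d=\lceil D/256\rceil$. If $d=1$, one indicator atom allows $\alpha=M$. Otherwise $d\le D/128$. Put $l=\lfloor\log_2(n/(64d))\rfloor$ and $k=\lceil d/l\rceil$. Then $l\ge\max\{1,L/2\}$ and $64k2^l\le n$. Lemma A.5 allows $\alpha=\min\{M,B/(4\sqrt k)\}$. Pad the dictionary to size $n$. In both cases, since $B\ge M$,

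$$
\alpha^2\ge c\min\{M^2,\ B^2L/D\}.
$$

If $B^2L/m\ge\epsilon/4$, then $\alpha^2\ge cM^2$, and (A.11) is at least $c\epsilon$. Otherwise $\alpha^2\ge cB^2L/D$, and (A.13) gives $\sigma^2B^2L/m\ge\epsilon^2/16$. Then (A.12) is at least $c\epsilon$.

**The remaining terms.** Taking $h=0$, $d=m$ and $\alpha=\min\{M,Bn^{-r}\}$ in (A.11) gives $c\min\{M^2,B^2n^{-2r}\}$.

For the confidence term, use one indicator atom at a point of mass $p=\min\{1/2,\log(1/(2t))/(2m)\}$. Let the noiseless output there be $M$ or $-M$. The point is unsampled with probability at least $e^{-2mp}\ge2t$. For one of the two signs, the error is thus at least $pM^2\ge cM^2\min\{1,\log(2/t)/m\}$ with probability at least $t$.

The largest of the three lower bounds is at least $c\Phi$. ∎

### G. Proof of Theorem 3.1

**Construction.** Let $k$ be the largest power of $4$ not exceeding $\sqrt m$. Put

$$
N=\lceil3\log m\rceil,\qquad\mu=\frac1{2N+2},\qquad s=\frac1{3\sqrt k},\qquad\beta=\frac{s\mu}2.
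$$

The input space contains disjoint sets $W_0,\dots,W_N$, each of mass $\mu$, with union $W$. The set $W_0$ has $k$ equally likely points, and the others are singletons. There are also points $\tau_{i,l}$, for $i\le k$ and $l\le N$, each of mass $1/(10m)$. One more point carries the remaining mass.

Take the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. The columns of a tensor power give orthogonal sign functions $\chi_1,\dots,\chi_k$ on $W_0$, extended by zero, with $\sum_i\chi_i=\sqrt k\,\mathbf 1_{W_0}$. The atoms are

$$
f_\rho=\beta\mathbf 1_W,\qquad\chi_{i,l}=\chi_i+\mathbf 1_{\{\tau_{i,l}\}},\qquad v_j=s\big(\tfrac34\mathbf 1_{W_j}-\mathbf 1_{W_{j-1}}\big)\quad(1\le j\le N).
$$

There are at most $m$ atoms for large $m$. Set $y=f_\rho(x)$.

With probability $1-o(1)$, the following two statements hold.

- Each point of $W$ has empirical mass between $0.9$ and $1.1$ times its true mass, by Bernstein's inequality.
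- For each $i$, some $\tau_{i,l}$ is unsampled. This fails with probability at most $k\binom mN(N/(10m))^N\le k(e/10)^N$.

Call $\chi_{i,l}$ *clean* if $\tau_{i,l}$ is unsampled. While only clean atoms and atoms $v_j$ have been selected, the residual $R$ vanishes at all sample points outside $W$. All copies of $\chi_i$ then have the same correlation, and the tie rule prefers a clean copy. By orthogonality, the atom $f_\rho$ always has correlation $\|R\|_m^2\le\beta^2=0.5s\beta\mu$.

**The first $k$ steps.** Suppose only clean copies have been selected, and $q\ge1$ of the indices $i$ remain unselected. In the expansion of $R\mathbf 1_{W_0}$ in the $\chi_i$, each remaining index has coefficient $\beta/\sqrt k$. Since $R$ is empirically orthogonal to the selected $\chi_i$,

$$
\frac\beta{\sqrt k}\sum_{i\text{ remaining}}\langle R,\chi_i\rangle_m=\|R\mathbf 1_{W_0}\|_m^2\ge0.9\mu q\beta^2/k.
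$$

Some remaining $\chi_i$ therefore has correlation at least $2.7s\beta\mu$. On the other hand, $\|R\mathbf 1_{W_0}\|_m\le\|f_\rho\mathbf 1_{W_0}\|_m$ gives $|\langle R,v_j\rangle_m|\le1.1\cdot1.75\,s\beta\mu<2s\beta\mu$ for all $j$. So the first $k$ steps select one clean copy of each $\chi_i$.

**The next $N$ steps.** Suppose $v_1,\dots,v_{j-1}$ have also been selected. On the sample, $R=\beta\mathbf 1_{W_j\cup\dots\cup W_N}$. The atom $v_j$ has correlation at least $0.675s\beta\mu$. Each later $v_{j'}$ has absolute correlation at most $0.425s\beta\mu$. All other atoms except $f_\rho$ have correlation zero. Hence $v_j$ is selected next, and the residual vanishes after $k+N$ steps.

**The errors.** Every iterate before the last vanishes on $W_N$. Its error is at least

$$
\beta^2\mu=\frac{\mu^3}{36k}\ge c\,m^{-1/2}(\log m)^{-3}.
$$

In the last iterate, write the coefficient of $v_j$ as $b_j/s$. Interpolation gives $\frac34b_N=\beta$, and $\frac34b_j=\beta+b_{j+1}$ for $j<N$. Thus $b_1\ge(4/3)^N\beta$. Each selected clean atom has coefficient

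$$
\frac{\beta+b_1}{\sqrt k}\ge\frac{(4/3)^N\mu}{6k}\ge1
$$

for large $m$, because $3\log(4/3)>1/2$. The truncated estimator therefore equals $1$ at $k$ points $\tau_{i,l}$, where $f_\rho=0$. Its error is at least $k/(10m)\ge m^{-1/2}/40$. ∎
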